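# An Elementary Proof of Non-Negative Saturated Consensus and of Formation Flight with Slowly Varying Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-wing drones with a common constant speed can wait for one another by weaving around their paths. Xu, Bautista, Hinojosa and García de Marina set the weaving amplitudes by a consensus protocol with non-negative saturated inputs, which they analyze with an integral Lyapunov function, the edge Laplacian and LaSalle's principle. We prove their consensus theorem in full, on any connected undirected graph, with none of these tools: the states never decrease, they never pass the initial maximum, and their limit is constant by the discrete minimum principle. We then treat their formation flight theorem for straight lines directly on the unicycle model, without elliptic integrals or a fitted gain. That theorem is false as printed. We prove it under three provisos: a sign in the protocol is corrected, no drone starts exactly opposite to its guiding field, and the amplitudes obey a precise form of the slow-variation assumption of the original design. Examples in the same model show that none of the three can be omitted.

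## I. Introduction

A fixed-wing drone that is ahead of its team cannot easily brake, but it can fly a longer route. Xu, Bautista, Hinojosa and García de Marina [1] turn this observation into a distributed algorithm. Each drone follows the inverse kinematics guiding vector field (IK-GVF) of [2] with a sinusoidal offset, whose amplitude is set by a consensus protocol. Weaving can only delay a drone, so the protocol uses a saturation that vanishes on all negative arguments.

The analysis in [1] has two parts. Its Theorem 1 establishes consensus for single integrators on a tree. The proof passes to edge and disagreement coordinates, shifts the saturation into an odd function, integrates it into a Lyapunov function, and applies LaSalle's principle together with the edge Laplacian. Its Theorem 2 transfers the conclusion to the drones. That step relies on a tracking theorem from [2] and on an average velocity which, for slowly varying amplitudes, is approximated by an elliptic integral and inverted by a numerical fit.

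The closest later work is [3], which covers general monotone actuation on connected graphs. It retains the integral Lyapunov function and LaSalle's principle, and adds a convexity argument for compactness. The nonsmooth analysis in [4] requires sign-preserving nonlinearities, which excludes a one-sided saturation. General theories also exist for networks with unilateral interactions [5] and for monotone translation-invariant systems [6]. We use no theorem from these works.

In this paper, we make the one-sidedness of the input do the work. Non-negative inputs make every state monotone, so a bounded state converges, and it only remains to identify the limit. This proves [1, Theorem 1] in three short steps. For the drones, we replace the formula for the average velocity by a qualitative fact: a drone loses little ground over a period exactly when its amplitude is small. The individual ingredients are classical. Monitoring the largest state is standard in consensus theory [3], [4], [7], and the minimum principle is the usual one for superharmonic functions on a graph. Writing the speed limit of the IK-GVF as a positive factor that is bounded below appears in [8].

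The consensus theorem is proved with no added hypothesis. The formation theorem needs a corrected sign, the exclusion of one initial heading per drone, and slowly varying amplitudes. The last requirement is stated informally in [1], and Assumption 2 below is our precise version of it. It is a condition on the trajectory, and we do not derive it from the gains in general.

Section II fixes the model. Section III proves both theorems. Section IV, which the proofs do not use, examines the provisos through examples, and Section V concludes.

## II. Preliminaries and problem formulation

### A. Notation

We write $o(1)$ for a quantity that tends to zero as $t\to\infty$, or as $n\to\infty$ uniformly on the indicated intervals. Relations involving derivatives hold almost everywhere. The constants $v,w_\gamma,k_e,k_n,k_A,k_u,\tau_h,r$ are positive.

### B. Graph theory

The drones are the nodes $\mathcal V=\{1,\dots,N\}$ of a graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of $i$. For $s\in\mathbb R^N$, put

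$$(\Delta s)_i:=\sum_{j\in\mathcal N_i}(s_j-s_i).\tag{1}$$

**Assumption 1.** The graph $\mathcal G$ is undirected and connected. Cycles are allowed.

### C. Parametrized path

Each drone is assigned an oriented straight line. Let $x_i$ be its path parameter (arc length), $y_i$ its signed distance to the line (the level-set error $\phi$ of [1]), and $\theta_i$ its heading relative to the line. The dynamics are

$$\dot x_i=v\cos\theta_i,\qquad \dot y_i=v\sin\theta_i,\qquad \dot\theta_i=\omega_i,\tag{2}$$

where the turn rate $\omega_i$ is the unconstrained input.

### D. Inverse kinematics guiding vector field

Given a lateral reference $\gamma_i(t)$, the IK-GVF requests a lateral velocity $\beta_i$, limits it to $[-v,v]$, and spends the remaining speed along the line. Its direction $\theta_{i,d}\in[-\pi/2,\pi/2]$ is thus given by

$$\beta_i=\dot\gamma_i+k_e\gamma_i-k_ey_i,\qquad v\sin\theta_{i,d}=\rho_i\beta_i,\qquad \rho_i=\frac{v}{\max\{v,|\beta_i|\}}.\tag{3}$$

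With the heading error $\delta_i:=\theta_i-\theta_{i,d}$, the heading controller of [1] reads

$$\omega_i=\dot\theta_{i,d}-k_n\sin\delta_i,\qquad\text{that is,}\qquad \dot\delta_i=-k_n\sin\delta_i.\tag{4}$$

### E. Problem formulation

**Problem 1** (Formation flight [1]). Choose the references $\gamma_i$ so that, as $t\to\infty$, we have $x_i-x_j\to0$ for all neighbors $i,j$ and $y_i\to0$ for all $i$.

## III. Main results

### A. Oscillatory behavior and lag

Let $T=2\pi/w_\gamma$. The reference, the average path parameter and the *lag* of drone $i$ are

$$\gamma_i=A_i(t)\sin(w_\gamma t),\qquad \bar x_i(t)=\frac1T\int_{t-T}^{t}x_i(\tau)\,d\tau,\qquad s_i(t)=vt-\bar x_i(t).\tag{5}$$

The average is taken over the last period, in agreement with the delay reported in [1, Sec. IV-B]. By (2), for $t\ge T$,

$$\dot s_i(t)=\frac vT\int_{t-T}^{t}(1-\cos\theta_i)\,d\tau\ \ge0.\tag{6}$$

The consensus input is

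$$u_i=\operatorname{sat}\big((\Delta s)_i\big),\qquad \operatorname{sat}(\sigma)=\tau_h\min\{1,\max\{0,\sigma/r\}\},\tag{7}$$

which uses the saturation of [1] with $\tau_l=0$. The desired average velocity $v-k_uu_i$ is converted into the amplitude

$$A_i=\frac{k_A}{w_\gamma}\sqrt{v^2-(v-k_uu_i)^2},\qquad\text{where } k_u\tau_h\le v.\tag{8}$$

The choice of $\tau_h$ in [1] satisfies this inequality. Note that $A_i$ is bounded, and that it tends to zero along a sequence of times if and only if $u_i$ does.

Since $(\Delta s)_i=\sum_{j\in\mathcal N_i}(\bar x_i-\bar x_j)$, a drone weaves when it is ahead, as in the experiments of [1]. The protocol printed there has the opposite sign, which delays the drone that is behind (Example 2).

A *solution* of the closed loop (2)–(8) starts from a continuous history of the $x_i$ on $[-T,0]$, exists for all $t\ge0$, and has $x_i,y_i,A_i,\delta_i$ locally absolutely continuous, with (4) read in its second form. As in [1], we study the convergence of solutions and do not address their existence.

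The design in [1, Sec. III-A] assumes that $A_i$ varies slowly, so that $\dot A_i$ can be neglected beside $w_\gamma A_i$ in $\dot\gamma_i$. We use the following version, in which $\kappa$ need not be small.

**Assumption 2.** There is a constant $\kappa\ge0$ such that $|\dot A_i|\le\kappa A_i+o(1)$ for every $i$.

It holds if $|\dot A_i|$ is eventually at most any fixed multiple of $w_\gamma A_i$, and it also holds if $\dot A_i\to0$.

### B. Consensus with non-negative saturated inputs

We begin with single integrators. The following statement contains [1, Theorem 1], whose states we denote by $s_i$, and the limit value noted in [1, Remark 2].

**Theorem 1.** *Under Assumption 1, let $\dot s_i=u_i$ with $u_i$ as in (7). For every $s(0)\in\mathbb R^N$ and every $i$,*

$$s_i(t)\to M:=\max_j s_j(0)\qquad\text{and}\qquad u_i(t)\to0.$$

*In particular, $s_i-s_j\to0$ for all $i,j$.*

*Proof.* The right-hand side is globally Lipschitz, so the solution exists for all $t\ge0$.

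*No state passes $M$.* Given $\varepsilon,t_1>0$, maximize $s_i(t)-\varepsilon t$ over $i\in\mathcal V$ and $t\in[0,t_1]$. At a maximizer, agent $i$ has the largest state, so $u_i=0$ and the time derivative is $-\varepsilon$. This forces $t=0$. Letting $\varepsilon\to0$ gives $s_j(t_1)\le M$ for all $j$.

*The states converge.* They are bounded and non-decreasing, so $s\to s^*$. Then $\dot s_i=u_i\to\operatorname{sat}((\Delta s^*)_i)$, and this limit is zero because $s_i$ is bounded. Hence $(\Delta s^*)_i\le0$ for every $i$.

*The limit is constant.* At a node $i$ where $s^*$ is smallest, all terms of $(\Delta s^*)_i$ are non-negative, so they all vanish. Thus $s^*$ is also smallest at the neighbors of $i$ and, by connectivity, everywhere. The common value is $M$, since an agent that starts at $M$ stays there. ∎

**Remark 1.** The bounds $s_i(0)\le s_i(t)\le M$ also give Lyapunov stability of consensus. The same proof works for strongly connected digraphs with positive weights, and for agent-dependent Lipschitz functions that vanish on $(-\infty,0]$ and are positive elsewhere.

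The lag of a drone does not follow its command exactly. The next lemma shows that it is enough for $\dot s_i$ and $u_i$ to be small at the same times.

**Lemma 1.** *Under Assumption 1, let $s$ be continuously differentiable with all $\dot s_i\ge0$ for large $t$, and let $u_i$ be given by (7). Suppose that, for every $i$ and every sequence $t_n\to\infty$,*

$$\dot s_i(t_n)\to0\iff u_i(t_n)\to0.\tag{9}$$

*Then $s_i-s_j\to0$ for all $i,j$.*

*Proof.* It suffices to show that the locally Lipschitz function $D=\max_is_i-\frac1N\sum_is_i$ tends to zero. Wherever the maximum is differentiable, its derivative is $\dot s_q$ for a node $q$ attaining it. Such a node has $u_q=0$. As there are finitely many nodes, (9) gives

$$\dot D=o(1)-\frac1N\sum_i\dot s_i.$$

At a given time, label the nodes so that $s_1\le\dots\le s_N$, and let $k<N$. In $\sum_{i\le k}(\Delta s)_i$ the edges inside $\{1,\dots,k\}$ cancel. At least one edge leaves this set, and each such edge contributes at least $s_{k+1}-s_k$. Hence $s_{k+1}-s_k\le k\max_i(\Delta s)_i$, and summing over $k$ gives $D\le N^2\max_i(\Delta s)_i$.

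Fix $\varepsilon>0$. Whenever $D\ge\varepsilon$, some $u_i$ is at least $\operatorname{sat}(\varepsilon/N^2)$. By (9), $\sum_i\dot s_i$ is bounded away from zero at all sufficiently large such times, so there $\dot D\le-c$ for some $c>0$. Therefore $D$ eventually enters $[0,\varepsilon]$ and remains in it. ∎

### C. Following the oscillatory behavior

We now check (9). This concerns one drone at a time, so we drop the index.

**Lemma 2.** *Suppose that Assumption 2 holds and $\delta\to0$. Let $t_n\to\infty$.*

*(a) If $A(t_n)\to0$, then $y(t_n)\to0$ and $\dot s(t_n)\to0$.*

*(b) If $\dot s(t_n)\to0$, then $A(t_n)\to0$.*

*Proof.* We consider only large times. Put $I_n=[t_n-T,t_n]$ and $b=\dot\gamma+k_e\gamma$. Then $|b|\le(\kappa+w_\gamma+k_e)A+o(1)$, so $b$ is bounded. Since $\delta\to0$, (2) and (3) give

$$\dot y=\rho\beta+o(1),\qquad \beta=b-k_ey.\tag{10}$$

When $k_e|y|\ge v+\sup|b|$, this reads $\dot y=-v\operatorname{sgn}y+o(1)$. Hence $y$ and $\beta$ are bounded, and $\rho\ge\rho_0$ for some $\rho_0>0$. Also, Assumption 2 and Grönwall's inequality, applied forward and backward in time, give the following fact.

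> (∗) If $A\to0$ along a sequence of times tending to infinity, then $A\to0$ uniformly within any fixed distance of those times.

(a) Fix $R>0$. By (∗), $b\to0$ uniformly on $[t_n-T-R,t_n]$. Variation of constants in (10) yields

$$|y|\le e^{-k_e\rho_0R}\sup|y|+o(1)\quad\text{on } I_n.$$

Since $R$ is arbitrary, $y\to0$ uniformly on $I_n$. So do $\beta$, $\theta_d$ and $\theta=\theta_d+\delta$, and (6) gives $\dot s(t_n)\to0$.

(b) From $\sin^2\theta\le2(1-\cos\theta)$ and (6), we get $\int_{I_n}\dot y^2\le2vT\dot s(t_n)\to0$, and so $\int_{I_n}|\dot y|\to0$. Thus $y=y(t_n)+o(1)$ on $I_n$, and (10) with $\rho\ge\rho_0$ gives $\int_{I_n}|\beta|\to0$.

Choose a zero $a_n$ of $\sin(w_\gamma t)$ with $[a_n,a_n+T/2]\subset I_n$. Solving $\dot\gamma+k_e\gamma=k_ey+\beta$ from $\gamma(a_n)=0$ gives

$$\gamma(a_n+\tau)=(1-e^{-k_e\tau})\,y(t_n)+o(1),\qquad 0\le\tau\le T/2.$$

At $\tau=T/2$ the left side vanishes, so $y(t_n)\to0$. At $\tau=T/4$ it equals $\pm A(a_n+T/4)$, which therefore tends to zero. Now (∗) gives $A(t_n)\to0$. ∎

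The two lemmas yield the corrected form of [1, Theorem 2].

**Theorem 2.** *Consider $N$ drones with common speed $v$, straight-line paths and a graph satisfying Assumption 1. Let the closed loop be (2)–(8), with any positive parameters such that $k_u\tau_h\le v$. Along every solution that satisfies Assumption 2 and has $\delta_i(0)\not\equiv\pi \pmod{2\pi}$ for all $i$,*

$$x_i-x_j\to0\qquad\text{and}\qquad y_i\to0\qquad\text{for all } i,j.$$

*Hence Problem 1 is solved.*

*Proof.* Taking $\delta_i(0)\in(-\pi,\pi)$, equation (4) gives $\delta_i\to0$. By Lemma 2, (6) and (8), the lags satisfy the hypotheses of Lemma 1. Hence $\bar x_i-\bar x_j\to0$, and so $u_i\to0$ and $A_i\to0$. Lemma 2(a) now gives $y_i\to0$ and $\dot s_i\to0$. Finally, integration by parts shows that

$$\frac{vT}{2}-(x_i-\bar x_i)=\int_{t-T}^{t}\frac{\tau-t+T}{T}\,\big(v-\dot x_i(\tau)\big)\,d\tau\ \in\ [0,\,T\dot s_i].$$

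Thus $x_i-\bar x_i\to vT/2$ for every $i$, and $x_i-x_j\to0$. ∎

**Remark 2.** The argument in [1] proceeds from the premise that each drone asymptotically tracks its reference and its desired average velocity, that is, $y_i-\gamma_i\to0$ and $\dot s_i=k_uu_i+o(1)$. If this premise is granted, (9) is immediate. Lemma 1 and the last display then prove the theorem without Lemma 2 or Assumption 2. The purpose of Lemma 2 is to avoid the premise, which rests on an approximate formula. In particular, $k_A$ needs no calibration.

## IV. Examples

All examples have two drones joined by an edge.

### A. Assumption 2 can be met

**Example 1.** Put $K=k_A^2k_u\tau_h/r$ and $z=\bar x_1-\bar x_2$, and suppose that $11KT\le1$. Let drone 1 have a constant lead $z_0$ on $[-T,0]$, with $0<z_0<\min\{r,v/(4K)\}$, and let $y_i(0)=\delta_i(0)=0$.

Initially $|\dot z|<z/T$. While this holds, $z$ stays positive, drone 2 flies straight and $z$ does not increase. By (8), $|\dot A_1|\le A_1/(2T)$ and $\dot\gamma_1^2\le2w_\gamma^2A_1^2\le4vKz<v^2$. Hence $y_1=\gamma_1$ and $v-\dot x_1\le\dot\gamma_1^2/v\le4Kz$. Averaging over a period gives

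$$|\dot z(t)|\le4K\,z(t-T)\le4eK\,z(t).$$

As $4e<11$, the inequality $|\dot z|<z/T$ persists for all time. Assumption 2 therefore holds with $\kappa=1/(2T)$.

### B. The provisos cannot be omitted

**Example 2** (Sign and initial heading). Let drone 1 lead by more than $r$ on $[-T,0]$.

With the sign printed in [1], take $y_1(0)=\theta_1(0)=0$. Then $A_1=0$, and drone 1 flies straight ahead at speed $v$.

With the sign in (7), take instead $y_2(0)=0$ and $\theta_2(0)=\pi$. Then $A_2=0$ and $\delta_2\equiv\pi$, so drone 2 flies straight in the wrong direction at speed $v$.

In both cases the lead never decreases, although the amplitudes are constant.

**Example 3** (Slow variation). Fix all parameters except $r$. We find an $r$ for which (2)–(8) has a solution with $\delta_i\equiv0$ in which the drones overtake each other forever.

For $0\le\xi\le1$, let $\alpha(\xi)$ be the amplitude (8) at $u_i=\tau_h\xi$. It does not depend on $r$, and $0\le\xi\alpha'(\xi)\le\alpha(\xi)/2$ for $\xi>0$. Choose $h\in(0,1)$ with $3w_\gamma\alpha(h)\le v$, put $\ell(g)=v-\sqrt{v^2-\min\{g^2,v^2/4\}}$, and solve

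$$\ddot\xi=-\frac{2}{rT}\,\ell(\dot\gamma),\qquad \gamma=\alpha(\xi)\sin(w_\gamma t),\qquad \xi(0)=h,\quad\dot\xi(0)=0.\tag{11}$$

The right-hand side is bounded, and locally Lipschitz while $0<\xi<1$. The solution is even and concave with $\ddot\xi(0)<0$, so it reaches zero at a finite time $t_r>0$. The time at which it crosses a level $\varepsilon\in(0,h)$ is continuous in $r$, and by concavity it lies in $[(1-\varepsilon/h)t_r,\,t_r]$. Hence $t_r$ is continuous in $r$. Since $\ell\le v$, we have $t_r>T/2$ for large $r$.

Suppose that $t_r\ge T/2$. On $[0,T/2)$, concavity gives $|\dot\xi|\le\xi/(T/2-t)$, while $|\sin(w_\gamma t)|\le w_\gamma(T/2-t)$. Therefore

$$|\dot\gamma|\le\tfrac32w_\gamma\alpha(\xi)\le v/2,\tag{12}$$

so the cutoff in $\ell$ is inactive and $\ell(\dot\gamma)\ge\dot\gamma^2/(2v)$. Using $\xi(T/4)\ge h/2$ and the Cauchy–Schwarz inequality,

$$\frac{4h}{T}\ge|\dot\xi(T/4)|\ge\frac1{rTv}\int_0^{T/4}\dot\gamma^2\,dt\ge\frac{4\,\alpha(h/2)^2}{rT^2v}.$$

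This fails for small $r$. By continuity, some $r$ has $t_r=T/2$.

For this $r$, extend $\xi$ from $[-T/2,T/2]$ to a $C^1$ function by $\xi(t+T)=-\xi(t)$. Define

$$A_1=\alpha(\max\{\xi,0\}),\quad A_2=\alpha(\max\{-\xi,0\}),\quad y_i=\gamma_i,\quad \dot x_i=\sqrt{v^2-\dot\gamma_i^2},\quad x_i(0)=0.$$

By (11), $x_1-x_2=rT\dot\xi/2$. Hence $\bar x_1-\bar x_2=\frac r2\big(\xi(t)-\xi(t-T)\big)=r\xi$, and the $A_i$ are exactly the amplitudes commanded by (7) and (8). The headings $\theta_i=\theta_{i,d}=\arcsin(\dot\gamma_i/v)$ are continuous by (12). The turn rates are unbounded but locally integrable, being $O(d^{-1/2})$ at distance $d$ from a zero of $\xi$. We have obtained a solution in which $x_1-x_2$ is periodic and non-constant, so Theorem 2 fails if Assumption 2 is deleted.

## V. Conclusions

The consensus theorem of [1] follows from monotone convergence and the discrete minimum principle. Its formation theorem, with the sign corrected, opposite initial headings excluded and amplitudes satisfying Assumption 2, follows by comparing the largest lag with the mean lag. Neither proof needs an invariance principle or a formula for the average velocity. We leave open which gains and initial conditions guarantee Assumption 2 on a general graph.
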